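# The Newton Bracketing Method for Ill-Conditioned Convex Minimization: Validity for Most Initial Data

Claude

*Autonomous unpublished manuscript*

**Summary:** The Newton Bracketing (NB) method encloses the minimum value of a convex function $f$ in an interval $[L,U]$. It aims a Newton step at the level $\alpha U+(1-\alpha)L$, and adopts this level as a lower bound if the step fails to decrease $f$. For quadratics this is known to be safe when the condition number is at most $7+\sqrt{48}$. We ask whether, on a worse conditioned problem, the method ever reaches a state where it is unsafe.

Let $f$ be $C^3$, with a positive definite Hessian at its minimizer. We prove that, from almost every starting point, the proportion of initial lower bounds (in a given compact interval) for which all brackets are correct and shrink linearly to the minimum tends to one as the constant parameter $\alpha$ tends to one. No bound on the condition number is needed. Quadratics in two variables show that the exceptional set cannot be removed, and that no single $\alpha$ serves all problems. The result also holds for non-collinear Fermat–Weber problems whose solution is not a data point.

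**Key words:** Newton Bracketing method, condition number, Polyak step, parameter exclusion, Fermat–Weber location problem.

**AMS 2020 Subject Classification:** 90C25, 65K05, 37N40, 90B85

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, with minimum value $f_{\min}$. The **Newton Bracketing** (**NB**) method of Levin and Ben-Israel [8], analyzed further in [2], maintains a point $x$, the upper bound $U=f(x)$, and a lower bound $L$. Fix $0<\alpha<1$ and write

$$\theta:=1-\alpha,\qquad \Delta:=U-L,\qquad M:=U-\theta\Delta .$$

An iteration computes the trial point

$$\hat x:=x-t\,\nabla f(x),\qquad t:=\frac{\theta\Delta}{\|\nabla f(x)\|^2},\tag{1}$$

and ends in one of two ways.

**Case 1:** $f(\hat x)<f(x)$. Then $x_+:=\hat x,\ U_+:=f(\hat x),\ L_+:=L$.

**Case 2:** $f(\hat x)\ge f(x)$. Then $x_+:=x,\ U_+:=U,\ L_+:=M$.

We keep $\alpha$ constant, assume exact arithmetic, and ignore the stopping rule. A run from $(x_0,L_0)$ is **successful** if all its iterations are defined, $L_k\le f_{\min}\le U_k$ for all $k$, and $\Delta_k\to0$. It is **invalid** if $L_k>f_{\min}$ for some $k$. Such an error is permanent: convexity gives $f(\hat x)\ge M$, so $U$ never falls below $L$.

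For $n=1$ no run is invalid. For $n>1$, sufficient conditions were given in [8]. They cover the positive definite quadratics with condition number

$$\kappa\le 7+\sqrt{48}\approx13.93 .\tag{2}$$

Condition (2) makes Case 2 safe at *every* point and *every* level. A run, however, chooses its own points and levels. This suggests the following question.

> Can the parameter $\alpha$, which in [2] controls the speed of the method, also make the method valid on an ill-conditioned problem?

For smooth functions with a nondegenerate minimizer, the answer is yes for most initial data (Theorem 1), but in general not for all (Theorem 2).

The mechanism is as follows. If $\alpha$ is near 1, a typical Case 2 is followed by many short gradient steps. They turn the iterate toward the eigenspace of the smallest Hessian eigenvalue. By the next Case 2 the problem is nearly one-dimensional, and the test is safe. The alignment can be destroyed by a step that happens to be an almost exact line search. The main task is to show that most runs avoid this accident forever.

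Section 2 treats the one-dimensional model, Section 3 proves the main theorem, and Section 4 shows its limits. Section 5 applies it to location problems.

**Remark 1.** The step (1) is Polyak's step [11] with target $M$. Other rules for adjusting the target appear in [3], [5], [7], [9]. Orabona and D'Orazio [10] show that a fixed target below $f_{\min}$ makes the minimizer unstable. These papers do not study the lower bounds produced by the NB test, and we know of no earlier validity theorem for the NB method that allows an arbitrary condition number.

Three ingredients of our proof are borrowed. Generic alignment of gradient trajectories follows from Hartman's theorem [4]; see Bégout, Bolte, Mariotti and Silva [1]. Studying an algorithm through renormalized dynamics is the theme of [12]. Deleting parameters whose orbits come too close to a critical point goes back to Jakobson [6].

## 2 The NB iteration in scaled form, and the case $n=1$

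For any $n$, define

$$\sigma:=\frac{f(x)-f_{\min}}{\theta\Delta},\qquad q:=\frac{f(x)-f(\hat x)}{\theta\Delta}\le1,\qquad K:=4\sigma(1-q).\tag{3}$$

Thus $\sigma$ is the true gap and $q$ the achieved decrease, both in units of the intended decrease. Put $\sigma^\sharp:=1-\theta/4$.

**Lemma 1.** *Case 2 occurs if and only if $\sigma\le K/4$. It gives $\sigma_+=\sigma/\theta$, and it gives $L_+>f_{\min}$ if and only if $\sigma>1$. In Case 1, $\Delta_+=(1-\theta q)\Delta$ and*

$$\sigma_+=\frac{\sigma-q}{1-\theta q}=\sigma-\frac{q(1-\theta\sigma)}{1-\theta q},\tag{4}$$

$$\sigma_+-\frac K4=\frac{q\,(\sigma-1+\theta K/4)}{1-\theta q}.\tag{5}$$

*Proof.* Case 2 means $q\le0$, and $q\sigma=\sigma-K/4$. It keeps $f(x)$, multiplies $\Delta$ by $\theta$, and sets $L_+=f_{\min}+(\sigma-1)\theta\Delta$. Case 1 lowers both $f(x)$ and $\Delta$ by $q\theta\Delta$, which gives (4). Subtracting $K/4$ gives (5). ■

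**Example 1.** For $f(x)=\frac12x^THx$ with $H$ positive definite,

$$K=\frac{(x^THx)(x^TH^3x)}{(x^TH^2x)^2}\le\frac{(\kappa+1)^2}{4\kappa}\tag{6}$$

by the Kantorovich inequality. Condition (2) says that this bound is at most 4.

For a quadratic in one variable $K=1$, and $\sigma$ evolves by itself. It decreases until $\sigma\le\sigma^\sharp$. One more step brings it to $[0,\frac14]$, and Case 2 then multiplies it by $1/\theta$. The value $\sigma=\frac12$ corresponds to an exact line search.

**Lemma 2.** *Let $n=1$, $f(x)=\frac12x^2+\mathrm{const}$, $x_0\ne0$ and $0<\alpha<1$. For all but countably many $L_0<f_{\min}$, the run is successful and never has $f(\hat x)=f(x)$.*

*Proof.* For a given sequence of cases, $\sigma_k$ is a nonconstant rational function of $L_0$. Discard the countably many $L_0$ for which some $\sigma_k$ equals $\frac14$ or $\frac12$. Then there are no ties and $x_k\neq0$. Case 2 has $\sigma<\frac14$, so it is safe, and $\theta\sigma<1$ throughout.

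While $\sigma>\sigma^\sharp$, (4) lowers $\sigma$ by at least $\frac23(1-\theta\sigma)$, so this stage is finite. If $\frac14<\sigma\le\sigma^\sharp$, then $\sigma_+\le\frac14$ by (5). Hence Case 2 occurs infinitely often, and $\Delta_k\to0$. ■

## 3 Validity of the NB method for $n>1$

We make the following assumption.

**(A)** $f$ is convex, it is $C^3$ on an open set $\Omega$ containing a minimizer $x_{\min}$, and $H:=\nabla^2f(x_{\min})$ is positive definite.

Let $E$ be the eigenspace of the smallest eigenvalue of $H$. Let $\nu>1$ be the ratio of the two smallest distinct eigenvalues, with $\nu:=2$ if $E=\mathbb R^n$. Fix any $\gamma$ with

$$0<2\gamma<b:=\min\{\nu-1,\,1\}.$$

The **descent curve** of $x_0$ is the solution of $dy/d\tau=-\nabla f(y)$, $y(0)=x_0$. If it stays in $\Omega$ for all $\tau\ge0$, it converges to $x_{\min}$. We call $x_0\neq x_{\min}$ **regular** if its descent curve stays in $\Omega$ and

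$$\operatorname{dist}(y-x_{\min},E)\,/\,\|y-x_{\min}\|\to0 .$$

**Lemma 3.** *Almost every point whose descent curve stays in $\Omega$ is regular. In particular, if $\Omega=\mathbb R^n$, almost every point is regular.*

*Proof.* This is the argument of [1, Theorems 3.3–3.4]. By Hartman's theorem [4], near an equilibrium whose eigenvalues are all negative, a $C^2$ flow is conjugate to its linearization by a $C^1$ diffeomorphism whose derivative at the equilibrium is the identity. The linear trajectories not tangent to $E$ lie in $E^\perp$. So the non-regular points near $x_{\min}$ form a null set. Its preimages under the flow at integer times are also null. ■

**Theorem 1.** *Assume* (A).

(a) *Let $x_0$ be regular and let $J\subset(-\infty,f_{\min})$ be a compact interval. There are $C$ and $\alpha_0<1$, depending on $f,x_0,J,\gamma$, with the following property. For every $\alpha\in(\alpha_0,1)$, and every $L_0\in J$ outside a set of measure at most*

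$$C(1-\alpha)^{\gamma/3},\tag{7}$$

*the run is successful, and*

$$\Delta_k\le\Delta_0\,(1-\alpha)^{(1-\alpha)k-C}\quad\text{for all }k.\tag{8}$$

(b) *Fix $L_0<f_{\min}$, and let $x_0$ be a random point that has a density and is almost surely regular. Then the probability of a successful run tends to 1 as $\alpha\to1$.*

By (8), the long-run average bracket ratio of these runs is at most $(1-\alpha)^{1-\alpha}$.

The proof needs some notation and three lemmas. After translating and scaling, assume that $x_{\min}=0$, $f_{\min}=0$, and the smallest eigenvalue of $H$ is 1. Write

$$x=u+v,\quad u\in E,\ v\in E^\perp,\qquad z:=v/\|u\| .$$

From now on $\theta$ is sufficiently small. The letters $c,C$ denote positive constants independent of $\theta$, and $X\asymp Y$ means $cY\le X\le CY$.

Let the initial data depend smoothly on a real parameter $p$, and let a dot denote $d/dp$. An **arc** is an interval of parameters, together with an iteration number, such that:

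- all its runs have had the same sequence of cases so far;
- the current state is a $C^1$ function of $p$, with $u\ne0$ and $\dot\sigma\ne0$.

We call $|\dot\sigma|$ the **speed**. A prime denotes differentiation with respect to the current $\log\sigma$, that is, $Y':=\sigma\dot Y/\dot\sigma$. We write $Y=O_1(\varepsilon)$ if $\|Y\|+\|Y'\|\le C\varepsilon$.

The distance from the one-dimensional model is measured by the **defect**

$$e:=\|z'\|+W\|z\|+W^2\|x'\|+W^3\|x\|,$$

where $W\geq 1$ is a constant fixed in the next lemma.

**Lemma 4.** *There are constants $W,\bar\sigma,e_0,c_1$ such that the following hold on every arc with $e\le e_0$ and $\theta\sigma\le\frac13$.*

(a) *Where $\sigma\ge\frac15$, we have $2\sigma t=1+O_1(e)$ and $K=1+O_1(e)$. Case 2 occurs if $\sigma\le\frac14-Ce$, and Case 1 if $\sigma>\frac14+Ce$. Each case occupies a subinterval of the arc.*

(b) *Where $\sigma\ge\bar\sigma$,*

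$$\dot\sigma_+/\dot\sigma\ge1-C/\sigma^2\ge\tfrac12,\qquad e_+\le(\sigma_+/\sigma)^\gamma\,e .$$

(c) *Put $d:=|2\sigma-1|$. Where Case 1 occurs with $\sigma\le\bar\sigma$ and $e\le c_1d^2$,*

$$\sigma_+\asymp d^2,\qquad|\dot\sigma_+|\ge cd\,|\dot\sigma|,\qquad e_+\le Ce/d .$$

*In* (b) *and* (c), *$u_+\neq0$.*

*Proof.* See Appendix A. ■

We take $\bar\sigma\ge3$, and $e_0$ so small that in (a) $K\le1.1$ and both thresholds lie in $(0.2,0.3)$. Note that Case 2 multiplies $\sigma$ and the speed by $1/\theta$, and leaves the defect unchanged.

An arc is **terminal of type** $(\varepsilon,\Lambda)$ if, throughout it,

$$e\le\varepsilon,\qquad|\dot\sigma|\ge\Lambda,\qquad\tfrac14-\varepsilon\le\sigma\le\sigma^\sharp .$$

A **descent** consists of the iterations, possibly none, that are performed until $\sigma\le\sigma^\sharp$.

**Lemma 5.** *There is $\varepsilon_1>0$ with the following property. Suppose that on an arc*

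$$e\le\varepsilon\le\varepsilon_1,\qquad|\dot\sigma|\ge\Lambda,\qquad 0<S_1\le\sigma\le S_2\le\frac1{3\theta},$$

*and the next iteration is of Case 1. Then every iteration of the descent is of Case 1 and lowers $\sigma$ by an amount in $[0.45,1]$. The descent partitions the arc into at most $CS_2$ terminal arcs of type $(C\varepsilon S_1^{-\gamma},\,c\Lambda)$.*

*Proof.* As long as $e\le e_0$ and $\sigma>\sigma^\sharp$, we have $q\ge0.7$, and (4) gives the stated decrease.

The iterations with $\sigma\ge\bar\sigma$ do not increase the defect. By Lemma 4(b), they leave it at most $C\varepsilon S_1^{-\gamma}$. They multiply the speed by at least $\prod(1-C/\sigma^2)\ge c$, because successive values of $\sigma$ are at least $0.45$ apart.

There are boundedly many further iterations, and each has $d\ge0.9$. By Lemma 4(c), they worsen the defect and the speed by bounded factors. For small $\varepsilon_1$, the hypotheses of Lemma 4 therefore hold throughout.

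After each iteration $\sigma$ is monotone on the interval of runs still descending. So the runs that stop after a given number of iterations form an arc, and there are at most $CS_2$ such arcs. The lower bound on the final $\sigma$ follows from (5), or from Lemma 4(a) if the descent is empty. ■

Give a terminal arc $A$ of type $(\varepsilon,\Lambda)$ the **weight**

$$\Psi(A):=\varepsilon^{1/3}/\Lambda .$$

The weight bounds the measure that we delete from $A$. The next lemma shows that it contracts from one cycle to the next.

**Lemma 6.** *There is $\varepsilon_2>0$ with the following property. Let $A$ be terminal of type $(\varepsilon,\Lambda)$, with $\varepsilon\le\varepsilon_2$. Outside a set of measure at most $6\Psi(A)$, every run of $A$ continues with one iteration of Case 1, then one or more of Case 2 with $\sigma\le0.3$, and then a descent. These runs form finitely many terminal arcs $A_j$, whose defect bounds are at most $\varepsilon_2$, and*

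$$\sum_j\Psi(A_j)\le C\theta^{\gamma/3}\,\Psi(A).\tag{9}$$

*Proof.* Delete the parameters for which $\sigma$ is within $\varepsilon^{1/3}$ of $\frac14$, $\frac12$ or $\sigma^\sharp$. Their measure is at most $6\Psi(A)$.

Divide the rest into intervals according to the sign of $2\sigma-1$ and the number $D\in\{1,\frac12,\frac14,\dots\}$ with $D/2<d\le D$. Only values $D\ge2\varepsilon^{1/3}$ occur. Fix one such interval.

The next iteration is of Case 1 by Lemma 4(a). Lemma 4(c) applies because $e\le d^3/8$ and $e\le\varepsilon_2$ give $e\le c_1d^2$ for small $\varepsilon_2$. Hence

$$\sigma_+\asymp D^2,\qquad|\dot\sigma_+|\ge cD\Lambda,\qquad e_+\le C\varepsilon/D\le C\varepsilon^{2/3}.$$

By (5),

$$\sigma_+\le\tfrac14+C\varepsilon-c\,(\sigma-\tfrac14)(\sigma^\sharp-\sigma)\le\tfrac14-c\,\varepsilon^{1/3}.$$

For small $\varepsilon_2$, the following iteration is therefore of Case 2.

Let $m\ge1$ be the number of consecutive iterations of Case 2. Then $\frac15<\theta^{-m}\sigma_+\le0.3/\theta$. Since $\sigma_+\asymp D^2$, the integer $m$ takes at most two values, each on a subinterval. On such a subinterval put

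$$S:=D^2\theta^{-m}\ge D^2/\theta .$$

After the $m$ iterations, $\sigma\asymp S$, the speed is at least $cS\Lambda/D$, and the defect is at most $C\varepsilon/D\le\varepsilon_1$.

Lemma 5 now gives at most $CS$ terminal arcs. Their speed is at least $cS\Lambda/D$. Since $2\gamma<1$, their defect is at most

$$C\,\frac{\varepsilon}{D}\,S^{-\gamma}\le C\,\frac{\varepsilon\,\theta^\gamma}{D^2}\le C\theta^\gamma\varepsilon^{1/3}\le\varepsilon_2 .$$

Their total weight is at most

$$CS\cdot\Big(\frac{\varepsilon\theta^\gamma}{D^2}\Big)^{1/3}\frac{D}{S\Lambda}=C\,\theta^{\gamma/3}D^{1/3}\,\Psi(A).$$

Summing over $m$, the sign, and the dyadic values of $D$ proves (9). ■

*Proof of Theorem 1.* We treat both parts together. Let $p$ range over a compact interval. Let $x_0(p)$ and $\ell(p):=-L_0(p)>0$ be $C^2$, with all the $x_0(p)$ on the descent curve of one regular point. Assume that

$$r_0:=\frac{f(x_0)}{f(x_0)+\ell}\quad\text{satisfies}\quad\dot r_0\ne0 .$$

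We prove (7) and (8) for every such family.

*The initial iterations.* As long as Case 1 occurs, (1) is Euler's method with step $\theta$ for

$$\frac{dX}{ds}=-\frac{f(X)+\ell}{\|\nabla f(X)\|^2}\,\nabla f(X),\qquad X(0)=x_0 .$$

The solution traces the descent curve, and $f(X)+\ell=\exp(-s)\,(f(x_0)+\ell)$. The counterpart of $\theta\sigma$ is $r:=f(X)/(f(X)+\ell)$. It satisfies

$$1-r=\exp(s)\,(1-r_0),\qquad\dot r=\exp(s)\,\dot r_0\ne0 .$$

The position of $X$ on the curve is determined by $f(X)=\ell r/(1-r)$. Differentiating in $p$ at fixed $s$ gives

$$X':=\frac{r\dot X}{\dot r}=\Big(\frac1{1-r}+\frac{r\dot\ell}{\ell\,\dot r}\Big)\frac{f(X)}{\|\nabla f(X)\|^2}\,\nabla f(X).$$

Let $s$ increase to $-\log(1-r_0)$. Then $r\to0$, $X\to0$, and $z\to0$ by regularity. The vector $X'$ is a bounded multiple of $\nabla f(X)=HX+O(\|X\|^2)$. Hence $\|X'\|\le C\|X\|$ and $\|z'\|\le C(\|z\|+\|X\|)$, so the defect tends to 0.

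Thus every $p$ has a neighborhood, and a time $s$, at which the defect is below $\varepsilon_1/2$ and $0<r<\frac14$. Up to that time the vector field is $C^2$ near the trajectories. The Euler iterates and their $p$-derivatives therefore converge uniformly as $\theta\to0$. These iterations are indeed of Case 1, because $f(\hat x)=f(x)-\theta\Delta+O(\theta^2)$.

By compactness, the parameter interval splits into finitely many intervals independent of $\theta$. After $O(1/\theta)$ iterations, each is an arc with

$$e\le\varepsilon_1,\qquad c/\theta\le\sigma\le1/(3\theta),\qquad|\dot\sigma|\ge c/\theta .$$

By Lemma 5, these split into at most $C/\theta$ terminal arcs of type $(C\theta^\gamma,c/\theta)$. Their total weight is at most $C\theta^{\gamma/3}$.

*All later iterations.* Apply Lemma 6 repeatedly, with $\theta$ so small that the factor in (9) is at most $\frac12$. The total measure deleted is at most $C\theta^{\gamma/3}$.

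A run that is never deleted has $x_k\ne0$ for all $k$. Each of its iterations of Case 2 has $\sigma\le0.3$, and is safe by Lemma 1. The first of them occurs within $C/\theta$ iterations. Two successive ones are separated by at most $0.3/(0.45\,\theta)+2\le1/\theta-1$ iterations of Case 1. Each multiplies $\Delta$ by $\theta$, which proves (8).

*Conclusion.* For (a), take $x_0$ fixed and $p=L_0$.

For (b), keep $\ell$ fixed and let $p$ be time along a descent curve. Cover $\Omega\setminus\{0\}$ by countably many bounded flow boxes. On each regular flow line of a box, the unsuccessful points have length tending to 0. By Fubini's theorem and dominated convergence, the unsuccessful regular points of the box have volume tending to 0. Since $x_0$ has a density, (b) follows. ■

## 4 Failure of the NB method for quadratics with $n=2$

The next theorem shows that the exceptional set in Theorem 1 cannot be removed, and that $\alpha$ must depend on the problem.

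**Theorem 2.** *Let $f(u,v)=\frac12(u^2+\kappa v^2)$, and let $J\subset(-\infty,0)$ be a compact interval of positive length.*

(a) *Let $\kappa>7+\sqrt{48}$ be rational, and let both coordinates of $x_0$ be nonzero. For every $\alpha$ sufficiently close to 1, $J$ contains an open interval of values $L_0$ whose runs are invalid.*

(b) *Fix $\alpha\in(0,1)$ and let $x_0=(1,\kappa^{-1/2})$. As $\kappa\to\infty$, the proportion of $L_0\in J$ whose runs are invalid tends to 1.*

*Proof.* Part (a) is proved in Appendix B. For (b), put $w:=\sqrt\kappa\,v$. Then $f=\frac12(u^2+w^2)$, the run starts at $(u,w)=(1,1)$, and

$$\hat u=(1-t)u,\qquad\hat w=(1-\kappa t)w,\qquad t=\frac{\theta\Delta}{u^2+\kappa w^2}.$$

For $w\ne0$ and $\kappa\to\infty$, these formulas tend to $\hat u=u$ and $\hat w=w-\theta\Delta/w$. This is the NB method for $\frac12w^2+\frac12$.

By Lemma 2, for all but countably many $L_0$ the limiting run has no ties and has $L_k\to\frac12$. Choose $k$ with $L_k>0$. By continuity, $L_k>0=f_{\min}$ also holds for all large $\kappa$. Dominated convergence completes the proof. ■

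## 5 Application to Fermat–Weber location problems

Let

$$f(x)=\sum_{i=1}^m w_i\,\|x-a_i\|,\qquad w_i>0,\tag{10}$$

with distinct data points $a_i\in\mathbb R^n$. In [2], the use of the NB method for this problem is justified by the nearly circular contours seen when $m$ is large. The next result needs neither round contours nor large $m$.

**Theorem 3.** *Suppose that the $a_i$ are not collinear and that none of them minimizes* (10). *Then* (A) *holds and almost every $x_0\in\mathbb R^n$ is regular, so Theorem 1 applies. In particular, if $L_0=0$ and $x_0$ is drawn from any density, the probability of a successful run tends to 1 as $\alpha\to1$.*

*Proof.* Take $\Omega:=\mathbb R^n\setminus\{a_1,\dots,a_m\}$. The Hessian of $\|x-a_i\|$ is positive semidefinite, with kernel spanned by $x-a_i$. Non-collinearity therefore gives (A), and also $n\ge2$.

The gradient is bounded, so a descent curve can leave $\Omega$ only by reaching a data point in finite time. We show that at most one curve reaches each data point. Finitely many curves form a null set, so Lemma 3 then completes the proof.

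Place the data point at 0, and write $f=w\|x\|+g(x)$ with $g$ smooth near 0. Put $R:=\nabla g(0)$. Since 0 is not a minimizer, $\|R\|>w$. A descent curve arriving at 0 at time 0 satisfies

$$y(\tau)=\int_\tau^0\Big(w\frac{y}{\|y\|}+\nabla g(y)\Big)ds,\qquad\tau<0 .$$

Its component along $R$ is at least $(\|R\|-w-o(1))|\tau|>0$. So the first term of the integrand has a positive component along $R$, and consequently

$$\|y(\tau)\|\ge(\|R\|-o(1))\,|\tau| .$$

Let $\tilde y$ be another such curve, and put $\delta:=\|y-\tilde y\|$. The unit vectors of $y$ and $\tilde y$ differ by at most $\delta/\min\{\|y\|,\|\tilde y\|\}$. Hence $|d\delta/d\tau|\le\beta\,\delta/|\tau|$ near $\tau=0$, for some $\beta<1$.

If $\delta$ were positive at some such $\tau$, integration would give $\delta\ge c|\tau|^\beta$ up to time 0. This contradicts $\delta=O(|\tau|)$. So the two curves coincide. ■

**Remark 2.** The proofs give no practical value of $\alpha_0$, and the exponent in (7) is not claimed to be sharp. The rule of [2] that varies $\alpha$ from one iteration to the next is not covered.

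## Appendix A: Proof of Lemma 4

Put $\xi:=\|x\|+\|x'\|$ and $\eta:=\xi+\|z\|+\|z'\|\le e$. Until $W$ is chosen, the constants do not depend on it.

The letter $h$ denotes any scalar or vector function of $(x,t)$ that satisfies

$$\|h\|+\|\partial_th\|\le C\|x\|,\qquad\|\partial_xh\|\le C$$

for small $x\ne0$ with $\|z\|\le1$, and for $t$ in the relevant part of $[0,3]$. On an arc, $h=O_1(\xi)$ whenever $t'$ is bounded or $h$ does not depend on $t$.

Let $B:=2\int_0^1(1-s)\,\nabla^2f(x-st\nabla f(x))\,ds$. Taylor's formula, $f\in C^3$, and $\|u\|\asymp\|x\|$ give

$$\frac{2f}{\|u\|^2}=1+z^THz+h,\qquad\frac{\|\nabla f\|^2}{\|u\|^2}=1+z^TH^2z+h,\qquad\frac{\nabla f^TB\,\nabla f}{\|u\|^2}=1+z^TH^3z+h.\tag{A1}$$

Indeed, each numerator differs from its quadratic part by a term of size $O(\|x\|^3)$, whose $x$-derivative is $O(\|x\|^2)$ and whose $t$-derivative is $O(\|x\|^3)$. Similarly, in Case 1,

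$$\frac{\|u_+\|^2}{\|u\|^2}=(1-t)^2+th,\qquad z_+=\frac{(I-tH)z+th}{\sqrt{(1-t)^2+th}}.\tag{A2}$$

**Part (a).** By (1) and (3),

$$2\sigma t=\frac{2f}{\|\nabla f\|^2},\qquad K=2\sigma t\,\frac{\nabla f^TB\,\nabla f}{\|\nabla f\|^2}.$$

The first two formulas in (A1) do not involve $t$, and give $2\sigma t=1+O_1(\eta)$. For $\sigma\ge\frac15$ it follows that $t\le3$ and $t'=O(t)$. The third formula then gives $K=1+O_1(\eta)$. Lemma 1 yields the two thresholds in this range.

If $\sigma<\frac15$, the step is longer than the one with $\sigma=\frac15$ at the same point $x$. That step fails to decrease $f$, so by convexity the longer one fails too.

Finally, $(4\sigma-K)'=4\sigma-K'>0$ for $\sigma\ge\frac15$. So each case occupies an interval.

**Part (b).** Differentiating (4) gives

$$\frac{\dot\sigma_+}{\dot\sigma}=\frac1{1-\theta q}-\frac{(1-\theta\sigma)\,q'}{\sigma(1-\theta q)^2}\ge1-\frac C{\sigma^2},$$

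because $q'=(K-K')/(4\sigma)$. Also $0.45\le\sigma-\sigma_+\le1$. For large $\bar\sigma$ we therefore have

$$\frac{d\log\sigma_+}{d\log\sigma}\ge\Big(1+\frac{0.45}\sigma\Big)\Big(1-\frac C{\sigma^2}\Big)\ge1 .$$

So it suffices to bound $e_+$ with the primes taken with respect to the old $\log\sigma$.

Take $\bar\sigma$ so large that $t\|H\|\le\frac12$. On $E^\perp$, the matrix $P(t):=(I-tH)/(1-t)$ has norm at most $1-bt$ and a bounded $t$-derivative. By (A2), $u_+\ne0$ and $z_+=(P(t)z+th)(1+th)$. Moreover $x_+'=(I-t\nabla^2f)x'-t'\nabla f$. Using $t'=O(t)$ and $\eta\le1$, we obtain

$$\begin{aligned}
\|z_+'\|&\le(1-bt)\|z'\|+Ct\,(\|z\|+\|x'\|+\|x\|),\\
\|z_+\|&\le(1-bt)\|z\|+Ct\,\|x\|,\\
\|x_+'\|&\le(1-bt)\|x'\|+Ct\,\|x\|,\\
\|x_+\|&\le(1-bt)\|x\|+Ct\,\|x\|^2 .
\end{aligned}$$

Adding these with weights $1,W,W^2,W^3$ gives

$$e_+\le\big(1-(b-C/W-Ce_0)\,t\big)\,e .$$

Fix $\tilde\gamma\in(\gamma,b/2)$. Since $t=(1+O(e_0))/(2\sigma)$, we can choose $W$ large and $e_0$ small so that $e_+\le(1-\tilde\gamma/\sigma)e$. For large $\bar\sigma$,

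$$1-\frac{\tilde\gamma}\sigma\le1-\frac\gamma{\sigma-1}\le\Big(1-\frac1\sigma\Big)^\gamma\le\Big(\frac{\sigma_+}\sigma\Big)^\gamma,$$

which proves (b).

**Part (c).** Now $W$ and $\bar\sigma$ are fixed, $\frac15\le\sigma\le\bar\sigma$, and $d$ is bounded. By (a),

$$\sigma-q=\frac{(2\sigma-1)^2}{4\sigma}+O_1(e),\qquad1-t=\frac{2\sigma-1}{2\sigma}+O_1(e).\tag{A3}$$

The prime of $(2\sigma-1)^2/(4\sigma)$ is $(2\sigma-1)(2\sigma+1)/(4\sigma)$. For small $c_1$ it follows that

$$\sigma-q\asymp d^2,\qquad|(\sigma-q)'|\asymp d,\qquad|1-t|\asymp d .$$

Differentiating the denominator in (4) contributes only $O(\theta d^2)$. Hence $\sigma_+\asymp d^2$ and $|\sigma_+'|\asymp d$, which gives the speed estimate.

The radicand in (A2) is $\asymp d^2$, so $u_+\neq0$, and its prime is $O(d)$. The numerator is $O_1(e)$. Thus

$$\|z_+\|\le Ce/d,\qquad\|z_+'\|\le Ce/d^2,\qquad\|x_+\|+\|x_+'\|\le Ce .$$

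Passing to derivatives with respect to $\log\sigma_+$ multiplies the primes by $\sigma_+/\sigma_+'=O(d)$. Therefore $e_+\le Ce/d$. ■

## Appendix B: Proof of Theorem 2(a)

We steer a run onto the lines $|u|=\kappa|v|$, where (6) gives

$$K=K_*:=\frac{(\kappa+1)^2}{4\kappa}>4 .$$

The length of the preceding descent is used to tune $\sigma$. Take $p=L_0$ and $\gamma=0.45$. All $o(1)$ terms refer to $\theta\to0$ and are uniform in the parameters considered.

**Two observations.** First, consider a descent on an arc with small defect. Suppose that one run takes fewer than $N$ iterations and another takes more. Then, on the runs that take exactly $N$, the final $\sigma$ assumes every value in $[0.3,0.9]$. Indeed, by (5), values just above $\sigma^\sharp$ are mapped close to $\frac14$. So no intermediate length is skipped, and the intermediate value theorem applies. We call such a terminal arc **full**.

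Second, let $T(\sigma):=\sigma-1+1/(4\sigma)$, which is (4) with $\theta=0$ and $K=1$. Define $s_0:=\frac12$, and $s_j>1$ by $T(s_j)=s_{j-1}$. Then $s_j=j+O(\log 2j)$. The number $s_1=(3+\sqrt5)/4$ is irrational, and hence so is every $s_j$ with $j\ge1$. Since $\kappa$ is rational,

$$\inf_{j\ge1}\Big|1-\frac\kappa{2s_j}\Big|>0,\qquad\prod_{j=1}^N\Big(1-\frac\kappa{2s_j}\Big)^2\sim G\,N^{-\kappa}\quad(N\to\infty),\tag{B1}$$

for some $G>0$. This is the only use of rationality.

**The first descent.** The first terminal arcs in the proof of Theorem 1 have length $O(\theta)$, so one of them is full. Inside it, let $I$ be the interval on which

$$\theta^{0.11}\le2\sigma-1\le\theta^{0.04}.$$

We claim that on $I$

$$v=(1+o(1))\,v_*,\qquad\Delta=(1+o(1))\,\Delta_*,\tag{B2}$$

where $v_*\neq0$ and $\Delta_*$ may depend on $\theta$ but not on $p$.

For $\Delta$ this follows from $\Delta=\ell/(1-\theta\sigma)$ and $|I|=O(\theta)$. At the end of the Euler stage, $v$ is bounded away from 0 and has a bounded $p$-derivative, so its relative variation on $I$ is $O(\theta)$.

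Each iteration of the descent multiplies $v$ by $1-\kappa t$. These factors are bounded away from 0. This is clear when $\sigma\ge\kappa$. The boundedly many remaining iterations have defect $o(1)$ and end at $\sigma=\frac12+o(1)$. They therefore have $t=1/(2s_j)+o(1)$, and (B1) applies.

By the speed estimates in the proof of Lemma 5, at every iteration of the descent $\sigma$ varies over $I$ by $O(\theta^{0.04})$. Since $dt/d\sigma=O(\sigma^{-2})$, the variations of all the steps $t$ add up to $O(\theta^{0.04})$. This proves (B2).

**The second descent.** On $I$ the defect is $O(\theta^{0.45})$. By Lemma 4(c) and (A3), the next iteration gives $\sigma_+=(1+o(1))d^2/2$ and defect $O(\delta)$, where $\delta:=\theta^{0.34}$.

Exactly one iteration of Case 2 follows. After it, $\sigma$ ranges from $(\frac12+o(1))\theta^{-0.78}$ to $(\frac12+o(1))\theta^{-0.92}$. By (4), a descent from such a value takes $(1+o(1))\sigma$ iterations. So for every integer

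$$\theta^{-0.8}\le N\le\theta^{-0.9}\tag{B3}$$

there is a full terminal arc reached by a descent of exactly $N$ iterations.

On this arc $z=O(\delta)$. By (A3) and the intermediate value theorem, the arc contains a parameter $p_N$ at which

$$|1-t|=\kappa\,|1-\kappa t|\,|z| .$$

At $p_N$ we have $t=1+O(\delta)$ and $\sigma=\frac12+O(\delta)$. The next iteration is of Case 1, and lands at a point with $|u|=\kappa|v|$ and $\sigma=o(1)$.

**The value of $\sigma$ at the landing point.** Let $\sigma_{(j)}$ and $t_{(j)}$ be the values at $p_N$, $j$ iterations before the end of the second descent. For $1\le j\le N$ we have $\sigma_{(j)}\asymp j$, and (4) gives

$$\sigma_{(j-1)}=T(\sigma_{(j)})+O(\theta j+\delta/j).$$

Since $dT/d\sigma=1-1/(4\sigma^2)$, induction on $j$ yields $|\sigma_{(j)}-s_j|\le C(\theta j^2+\delta\log2j)$. Therefore

$$\sum_{j=1}^N\Big|t_{(j)}-\frac1{2s_j}\Big|\le C(\theta N+\delta\log N)=o(1).$$

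The steps just before and just after this descent that move $x$ both have $t=1+o(1)$. Using (B1), (B2) and $\theta N=o(1)$, we find at the landing point

$$v^2=(1+o(1))\,v_*^2\,(\kappa-1)^4\,G\,N^{-\kappa},\qquad\Delta=(1+o(1))\,\theta\Delta_* .$$

There $f=\frac12\kappa(\kappa+1)v^2$. Hence

$$\sigma=(1+o(1))\,G_\theta\,N^{-\kappa},$$

with $G_\theta>0$ independent of $N$.

**The choice of $N$.** As $N$ runs through (B3), the number $\log(G_\theta N^{-\kappa})$ moves in steps of size $o(1)$ across an interval of length

$$(0.1\,\kappa+o(1))\log(1/\theta)>\log(1/\theta).$$

We can therefore choose $N$ and an integer $m$ such that

$$1<\theta^{-m}\sigma<K_*/4 .$$

Since $\sigma<1$, we have $m\ge1$. By Lemma 1, the next $m+1$ iterations are of Case 2, and the last of them gives $L>f_{\min}$.

Every comparison in this finite run is strict. So the runs of all $L_0$ near $p_N$ are invalid as well. ■
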